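# On the Limits of Data Preconditioning for Regularized Loss Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

After data preconditioning, the conditioning of regularized loss minimization is governed by the numerical rank $\gamma$ of the data and the functional ingredient $\delta=(L-\beta)/\beta$ of the loss. We ask how many epochs are still necessary. The data are fixed and known, computation is free, and the $n$ scalar losses are $\beta$-strongly convex, $L$-smooth black boxes.

Let $\Lambda=n/\gamma\to\infty$ and $\delta=\Lambda^{c+o(1)}$, and let the relative accuracy be $\epsilon=\Lambda^{-\alpha+o(1)}$, with $c\ge0$ and $\alpha>0$ fixed. On every data set satisfying a lower incoherence condition, which we call balance, every randomized algorithm needs $\lceil\alpha/(1-\min\{c,1/3\})\rceil-o(1)$ epochs. For $c\le1/3$, a variant of SVRG on the preconditioned data attains this count, leading constant included, unless $\alpha/(1-c)$ is an integer. The exponent $1/3$ is sharp: on one-hot data, $3\alpha/2+O(1+c)$ epochs suffice for every $c>1/3$. For arbitrary data and $\delta\le1$, we determine the complexity from the leverage scores up to a factor $O(\log\log(1/\epsilon))$.

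## 1 Introduction

Training a linear predictor on examples $x_1,\dots,x_n\in\mathbb R^d$ usually means solving the regularized loss minimization (RLM) problem

$$
\min_{w\in\mathbb R^d}F(w)=\frac1n\sum_{i=1}^n\ell_i(x_i^\top w)+\frac\lambda2\|w\|^2, \tag{1}
$$

where $\ell_i(z)=\ell(z,y_i)$ is the loss on example $i$. A small $\lambda$ makes this problem ill conditioned.

Yang, Jin, Zhu and Lin [1] showed how to use the curvature of the scalar losses when $\beta\le\ell_i''\le L$. They move that curvature into the regularizer and whiten the data. The condition number becomes $\delta\mu\gamma$, where $\delta=(L-\beta)/\beta$, $\gamma$ is the numerical rank and $\mu$ is a coherence measure. Variance-reduced methods then need $O((n+\delta\mu\gamma)\log(1/\epsilon))$ evaluations of a loss derivative.

The preconditioner is computed offline from the features, and one could hope to gain more by processing them more cleverly. Existing finite-sum lower bounds do not exclude this, because they choose a hard geometry and then either hide it or restrict the algorithm. This leads to the question: *on a given data set, with unlimited preprocessing of the features, how many epochs does RLM require?*

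We study the question in the black-box model, counting $n$ scalar loss evaluations as one epoch. Put $\Lambda=n/\gamma$. In (i) and (ii) below, $\Lambda\to\infty$, and $\delta$ and $1/\epsilon$ are fixed nonnegative powers of $\Lambda$ up to factors $\Lambda^{o(1)}$. Our contributions are as follows.

(i) On every balanced data set with $\delta\le\Lambda^{1/3}$, the optimal number of epochs is $\lceil\log(1/\epsilon)/\log(n/(\delta\gamma))\rceil+o(1)$, away from the jumps of the ceiling (Theorem 1). In this range, no treatment of the features improves on the preconditioner of [1] by even a constant fraction of an epoch.

(ii) This law stops being valid exactly at $\delta=\Lambda^{1/3}$. For larger $\delta$, the optimal long-run contraction per epoch on one-hot data is $\Lambda^{-2/3+o(1)}$, whatever the exponent of $\delta$ (Theorem 2).

(iii) For arbitrary data we give non-asymptotic bounds that are sums over the examples and depend on the data only through the leverage scores. For $\delta\le1$ they differ by at most a factor $O(\log\log(1/\epsilon))$ (Theorem 3).

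## 2 Related Work

We first review upper bounds. SVRG [2] and its importance-sampling version [3] use $O((n+\kappa)\log(1/\epsilon))$ component gradients at condition number $\kappa$. Sketched preconditioners [4] and leverage score sampling [5] reduce $\kappa$ for linear models. For $\kappa\ll n$, Hannah et al. [6] obtained a contraction $O(\sqrt{\kappa/n})$ per epoch. Dereziński [7] obtained $\tilde O(\kappa/n)$ locally, and $\tilde O(d/n)$ for least squares, per constant number of passes.

The upper bound in Theorem 1 is a routine variant of these results, with the weighted averaging of [8]. We include it to fix the leading constant. The algorithm for Theorem 3 also refreshes different examples at different rates, an idea used for lazy gradient aggregation in [9].

On the side of lower bounds, Agarwal and Bottou [10] treat deterministic algorithms. Woodworth and Srebro [11] prove $\Omega(n+\sqrt{n\kappa}\log(1/\epsilon))$ for randomized ones by hiding directions in high dimension. For $\kappa\ll n$, the order $n\log(1/\epsilon)/\log(n/\kappa)$ is known for oblivious linear iterations [6] and for span-restricted methods [12]. These bounds concern worst-case finite sums. Ours hold for a prescribed and fully known data matrix, and for arbitrary adaptive algorithms.

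The closest work in a model with known structure is that of Dong et al. [13]. They minimize a sum of Lipschitz convex functions of known blocks of variables, of total size $m$, with $O(m\log(m/\epsilon))$ subgradient queries and no condition number. They also give a worst-case lower bound of $\Omega(m\log(1/\epsilon))$. Neither bound reflects the numerical rank. Active regression (see, e.g., [14]) also assumes known features, but there one query reveals an example completely, so a second epoch is never needed.

Random bumps are a classical tool for lower bounds, going back to Bakhvalov (see [15]). Bracketing a quantile from a sample is due to Floyd and Rivest [16]. We use both ideas.

## 3 Preliminaries

We use the smooth setting of [1], with the curvature condition imposed on the whole line.

**Assumption 1.** Each $\ell_i:\mathbb R\to\mathbb R$ is $\beta$-strongly convex and $L$-smooth, where $0<\beta<L$.

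**Definition 1.** An algorithm knows $x_1,\dots,x_n$, $\lambda>0$, $\beta$ and $L$. A *query* $(i,z)$ returns $\ell_i(z)$ and $\ell_i'(z)$. The algorithm may be randomized and adaptive, and computation is free. It is *$\epsilon$-accurate* if its output satisfies

$$
\mathrm E[F(\hat w)-\min F]\le\epsilon\,(F(0)-\min F)
$$

for all losses obeying Assumption 1. We write $Q(\epsilon)$ for the infimum, over such algorithms, of the worst-case expected number of queries.

The worst case is over the losses only, so $Q$ is a function of the data set. A stochastic gradient costs one query under any fixed or changing preconditioner.

We now recall the transformation of [1]. Let $C=\frac1n\sum_ix_ix_i^\top$, $\rho=\lambda/\beta$ and $H=\rho I+C$, and put

$$
a_i=\frac{H^{-1/2}x_i}{\sqrt n},\qquad v=H^{1/2}w,\qquad f_i(t)=\frac{\ell_i(\sqrt n\,t)}{n\beta}-\frac{t^2}2 .
$$

Then $F(w)/\beta$ equals

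$$
G(v)=\frac12\|v\|^2+\sum_{i=1}^nf_i(a_i^\top v). \tag{2}
$$

Assumption 1 says exactly that each $f_i$ is convex and $\delta$-smooth, and queries to $f_i$ and $\ell_i$ are equivalent. We therefore work with (2). Let $v^*$ be its minimizer and $\mathcal E(v)=G(v)-G(v^*)$. We will often use

$$
\sum_ia_ia_i^\top\preceq I,\qquad \tfrac12\|v-v^*\|^2\le\mathcal E(v)\le\tfrac12\|\nabla G(v)\|^2. \tag{3}
$$

Let $\Pi_{ij}=a_i^\top a_j$. The *leverage scores* are $\tau_i=\Pi_{ii}$, and the *numerical rank* is $\gamma=\sum_i\tau_i=\operatorname{tr}(H^{-1}C)$. The coherence of [1] is $\mu=\Lambda\max_i\tau_i$. We also need $s_i=\sum_j\Pi_{ij}^2$, which is at most $\tau_i$ by (3).

**Definition 2.** A sequence of data sets, with their values of $\rho$, is *balanced* if $\Lambda\to\infty$ and $s_i\ge\Lambda^{-1-o(1)}$ for all but $o(n)$ examples.

The average leverage is $1/\Lambda$. Balance thus excludes data in which a constant fraction of the examples has negligible influence.

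## 4 Theory

### 4.1 Variance Reduction on the Preconditioned Data

Two of our upper bounds rest on the following lemma. Put $g_i^*=f_i'(a_i^\top v^*)$ and

$$
D_i(v)=f_i(a_i^\top v)-f_i(a_i^\top v^*)-g_i^*\,a_i^\top(v-v^*)\ge0 .
$$

Then $\mathcal E(v)=\frac12\|v-v^*\|^2+\sum_iD_i(v)$. Smoothness and convexity give $(f_i'(a_i^\top v)-g_i^*)^2\le2\delta D_i(v)$.

**Lemma 1.** *Suppose the values $\tilde g_i=f_i'(a_i^\top\tilde v_i)$ are stored, for arbitrary points $\tilde v_i$. Let $h>0$, $P\ge6h$ and $\omega_i\ge1$. From any $u_0$, with $P\delta\sum_i\omega_i\tau_i$ expected queries, one can compute $\bar u$ such that*

$$
\mathrm E\,\mathcal E(\bar u)\le\frac{2\,\mathcal E(u_0)}{e^h-1}+\frac{6h}PW,\qquad W=\sum_i\frac{D_i(\tilde v_i)}{\omega_i}.
$$

*Proof.* Let $q_i=P\delta\omega_i\tau_i$. Take an integer $T\ge\max\{P,\sum_iq_i\}$ and set $\eta=h/T$. At step $t=0,\dots,T-1$, select example $i$ with probability $q_i/T$, and no example with the remaining probability. Set $u_{t+1}=u_t-\eta g$, where

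$$
g=u_t+\sum_j\tilde g_ja_j+\frac T{q_i}\big(f_i'(a_i^\top u_t)-\tilde g_i\big)a_i .
$$

Terms involving $i$ are zero if no example is selected. Then $\mathrm Eg=\nabla G(u_t)$.

Put $Y=\frac T{q_i}(\tilde g_i-g_i^*)a_i$. Since $v^*=-\sum_jg_j^*a_j$,

$$
g=(u_t-v^*)+\frac T{q_i}\big(f_i'(a_i^\top u_t)-g_i^*\big)a_i-(Y-\mathrm EY).
$$

Bounding the three second moments separately gives $\mathrm E\|g\|^2\le\frac{6T}P(\mathcal E(u_t)+W)$. With $e_t=\mathrm E\|u_t-v^*\|^2$, strong convexity and $P\ge 6h$ now yield

$$
e_{t+1}\le(1-\eta)e_t-\eta\,\mathrm E\,\mathcal E(u_t)+\eta\frac{6h}PW .
$$

Multiply by $(1-\eta)^{T-1-t}$ and sum over $t$. Let $\bar u$ be the average of the $u_t$ with these weights. The claim follows from convexity, $(1-\eta)^T\le e^{-h}$ and $e_0\le2\mathcal E(u_0)$. ∎

### 4.2 The Number of Epochs on Balanced Data

**Theorem 1.** *Fix $c\ge0$ and $\alpha>0$. Let $\Lambda\to\infty$, $\delta=\Lambda^{c+o(1)}$ and $\epsilon=\Lambda^{-\alpha+o(1)}$.*

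*(a) On every balanced sequence of data sets,*

$$
\frac{Q(\epsilon)}n\ge\left\lceil\frac{\alpha}{1-\min\{c,1/3\}}\right\rceil-o(1).
$$

*(b) If $c<1$, then on every sequence of data sets $Q(\epsilon)/n\le\lfloor\alpha/(1-c)\rfloor+1+o(1)$.*

*In particular, if the data are balanced, $c\le1/3$ and $\alpha/(1-c)$ is not an integer, then $Q(\epsilon)/n\to\lceil\alpha/(1-c)\rceil$.*

*Proof of (b).* Query all examples at the current point. Then apply Lemma 1 from that point with $\omega_i=1$, $P=\Lambda/(\delta\log\Lambda)$ and $h=\log P$. This costs $n+n/\log\Lambda$ expected queries. It multiplies the expected gap by $O(P^{-1}\log P)=\Lambda^{-(1-c)+o(1)}$. Repeat $\lfloor\alpha/(1-c)\rfloor+1$ times. ∎

Part (a) is our main result and is proved in Appendix A.

**Remark 1.** The synthetic data of [1] provide an example. There $X/\sqrt n=U\Sigma V^\top$, where $V\in\mathbb R^{n\times d}$ is uniformly random with orthonormal columns. With $\pi_j=\sigma_j^2/(\sigma_j^2+\rho)$, we have $\gamma=\sum_j\pi_j$ and $s_i=\sum_j\pi_j^2V_{ij}^2$.

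Take $\sigma_j^2=j^{-2}$, $\sqrt n\le d\le n$ and $\rho=1/n$. Both $\sum_j\pi_j$ and $\sum_j\pi_j^2$ are then of order $\sqrt n$. A row of $V$ is distributed as $d$ coordinates of a normalized Gaussian vector in $\mathbb R^n$. By Chebyshev's inequality, $s_i\ge\frac1{2n}\sum_j\pi_j^2$ with probability $1-o(1)$. By Markov's inequality, with probability tending to one this holds for all but $o(n)$ rows, as Definition 2 requires.

For $L=2\beta$ and $\epsilon=n^{-5/4}$, the bound of [1] is $O(\log n)$ epochs. The optimal number is $3+o(1)$.

**Remark 2.** The cube root can be explained informally. At scale $r$, our hard losses have *kinks*: intervals of width about $r$ and curvature about $\delta$, spaced about $\delta r$ apart. Only a fraction $1/\delta$ of the examples have a kink at their optimal prediction. Until those examples are queried there, a typical optimal prediction is uncertain by $r\sqrt{\delta/\Lambda}$. This sets the next scale.

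An algorithm would gain by learning which examples these are. A nearby query from the preceding epoch could help it do so. But that query lies at distance about $r\sqrt{\Lambda/\delta}$, which exceeds the spacing $\delta r$ precisely when $\delta^3<\Lambda$.

### 4.3 Beyond the Cube Root

The next result shows that the threshold is a property of the problem. Call the data *one-hot* if each basis vector of $\mathbb R^d$ occurs $N=n/d$ times and $\rho\le1/d$. Then $\Lambda=N(1+\rho d)\le2N$, $\tau_i=1/\Lambda$ and $s_i=N/\Lambda^2$. So these data are balanced when $N\to\infty$.

**Theorem 2.** *In the setting of Theorem 1, let the data be one-hot and $c>1/3$. Then*

$$
\frac{3\alpha}2-o(1)\le\frac{Q(\epsilon)}n\le\frac{3\alpha}2+\frac{9c}2+2+o(1).
$$

*Proof.* The lower bound is Theorem 1(a). For the upper bound, (2) separates into $d$ univariate problems with $N$ examples each. We solve each one to relative accuracy $\epsilon$.

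The derivative of one such problem is $\Phi=\sum_{i=1}^N\varphi_i$, where $\varphi_i(v)=v/N+\Lambda^{-1/2}f_i'(\Lambda^{-1/2}v)$. Each $\varphi_i$ is strictly increasing and costs one query to evaluate. The slopes of $\Phi$ lie in $[1,1+\delta]$.

Evaluate $\Phi(0)$ and stop if it is zero. By symmetry, assume $\Phi(0)=-g<0$. Put

$$
\theta=N^{-1/3}\log^2N,\qquad q=\lceil N/\log^2N\rceil,\qquad g_k=\theta^k\delta g .
$$

We construct points $v_k$ satisfying

$$
0\le(-1)^k\Phi(v_k)\le g_k, \tag{4}
$$

and evaluate all the $\varphi_i$ at each of them. The points $v_0=g$ and $v_1=0$ qualify, because $\theta\delta\ge1$ for large $N$.

Suppose $v_{k-1}$ and $v_k$ are given and $k$ is odd; the even case is symmetric. If $\Phi(v_{k-1})\le g_{k+1}$, take $v_{k+1}=v_{k-1}$. Otherwise let $\Gamma_i=\varphi_i(v_{k-1})-\varphi_i(v_k)>0$ and $\Gamma=\sum_i\Gamma_i\le2g_{k-1}$. Draw $i_1,\dots,i_q$ independently with probabilities $\Gamma_i/\Gamma$, and define on $[v_k,v_{k-1}]$

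$$
\hat\Phi(v)=\Phi(v_k)+\frac\Gamma q\sum_{l=1}^q\frac{\varphi_{i_l}(v)-\varphi_{i_l}(v_k)}{\Gamma_{i_l}} .
$$

This estimate is increasing and unbiased, and each fraction in the sum lies in $[0,1]$.

Let $t_1$ and $t_2$ be the points where $\Phi$ equals $g_{k+1}/4$ and $3g_{k+1}/4$. At either point $t$, the variance of $\hat\Phi$ is at most $\Gamma(\Phi(t)-\Phi(v_k))/q\le4g_{k-1}g_k/q$. Since $g_{k+1}^2=\theta^3g_{k-1}g_k$, Bernstein's inequality gives

$$
\hat\Phi(t_1)<g_{k+1}/2<\hat\Phi(t_2)
$$

except with probability $2\exp(-q\theta^3/160)\le2\exp(-\log^4N/160)$.

Find the solution of $\hat\Phi=g_{k+1}/2$ by bisection, to within $g_{k+1}/(4+4\delta)$, and call the result $v_{k+1}$. On the event above it satisfies (4). The initial interval has length at most $\Gamma$, so bisection uses $O(q\log N)=o(N)$ queries.

If a full evaluation ever contradicts (4), output $0$. This has probability $o(\epsilon)$. Otherwise output $v_J$ with $J=\lfloor\frac32(\alpha+3c)\rfloor+1$. The initial gap is at least $g^2/(2+2\delta)$ and the final gap is at most $g_J^2/2$. Their ratio is at most $\theta^{2J}\delta^2(1+\delta)=o(\epsilon)$. The cost is $(J+1+o(1))N$ queries per coordinate. ∎

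**Remark 3.** For $1/3<c<1$ and large $\alpha$, this is fewer than the $\alpha/(1-c)$ epochs that the preconditioned condition number predicts. The formula in Theorem 1 therefore cannot be extended to any $c>1/3$.

### 4.4 Arbitrary Data

Without balance, different examples should be queried different numbers of times.

**Theorem 3.** *There are absolute constants $c_1,c_2>0$ with the following property. Let all $x_i\ne0$ and $0<\epsilon\le1/2$. Put $E=\log(1/\epsilon)$ and $\bar\delta=\min\{\delta,1\}$. Then*

$$
c_1\sum_{i=1}^n\left(1+\frac{E}{\log\big(2+\frac{E}{\bar\delta\tau_i}\big)}\right)\le Q(\epsilon)\le c_2\sum_{i=1}^n\left(1+\frac{E}{\log\big(1+\frac1{\delta\tau_i}\big)}\right).
$$

The proof is in Appendix B.

**Remark 4.** For $\delta\le1$, the two sides differ by a factor $O(\log(2+E))$. They differ only by a constant if also $\delta\tau_i\le1/E$ for all $i$. For $\delta\le1$, an example of large leverage contributes only $O(E)$ queries, even if it makes the coherence $\mu$ very large.

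## 5 Conclusions

On balanced data, in the asymptotic regime of Theorem 1 and away from the jumps, whitening followed by variance reduction uses the optimal number of epochs as long as the functional ingredient is at most $(n/\gamma)^{1/3}$. Beyond that value, a different method does better on one-hot data at high accuracy.

These are black-box results. They do not constrain a method that uses a closed form of the loss; least squares, for instance, is determined by $n$ queries. We have not determined whether the slope $3/2$ in Theorem 2 is attainable on all balanced data, or whether the $\log\log(1/\epsilon)$ gap in Theorem 3 can be closed.

## Appendix A: Proof of Theorem 1(a)

We construct random losses on which every $\epsilon$-accurate algorithm queries almost every example at least $K+1$ times, where

$$
\bar c=\min\{c,1/3\},\qquad K=\lceil\alpha/(1-\bar c)\rceil-1 .
$$

### A.1 The random losses

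Fix $\nu>0$ with $K(1-\bar c)+4\nu(K+1)<\alpha$. Set

$$
\eta=\Lambda^{-\nu},\qquad M=\Lambda^{\min\{c+\nu/2,\,1/3\}},
$$

so that $M^3\le\Lambda$. By balance and Markov's inequality, there are $b=\Lambda^{o(1)}$ with $b\to\infty$ and a set $S$ of $(1-o(1))n$ examples such that

$$
\frac1{b\Lambda}\le s_i\le\tau_i\le\frac b\Lambda\qquad(i\in S). \tag{5}
$$

In particular, $|\Pi_{ij}|\le b/\Lambda$ for $i,j\in S$.

We set $f_i=0$ outside $S$. From now on, example indices range over $S$ unless stated otherwise. We write $X\lesssim Y$ for $X\le\Lambda^{o(1)}Y$, and take $\Lambda$ large enough that $M\ge b$.

Define $R_0=1$ and $\zeta_0=\eta\Lambda^{-1/2}$. For $k\ge1$, define

$$
r_k=\eta\zeta_{k-1},\qquad R_k=Mr_k,\qquad\zeta_k=\frac{\eta R_k}{\sqrt{M\Lambda}} .
$$

From $M^3\le\Lambda$ we obtain $R_1\le1$ and, for $k\ge1$,

$$
R_{k+1}\le r_k,\qquad \frac{R_k^2}\Lambda\le\frac{r_k^2}M,\qquad\zeta_k^2\le\frac{r_k^2}M . \tag{6}
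$$

The construction uses three fixed functions.

- The ramp $h$ equals $0$ for $u\le-1/M$, equals $u$ for $u\ge1/M$, and equals $\frac M4(u+1/M)^2$ in between.
- The bump $\psi$ is smooth and supported in $[-1,1]$. It satisfies $|\psi''|\le1/2$, and $\psi'=c_0$ on $[-1/2,1/2]$ for an absolute constant $c_0>0$.
- The cutoff $\chi$ is smooth, takes values in $[0,1]$, is supported in $(0,1)$, and equals $1$ on $[1/b,1-1/b]$. It satisfies $\chi'=O(b)$ and $\chi''=O(b^2)$.

Draw independent uniform variables $A,B\in[-b,b]$, $p\in[2/b,1-2/b]$ and $\xi\in[-1,1]$. On $[0,1]$, put

$$
\Psi(u)=\chi(u)\big[A+Bu+h(u-p)\big]+\frac\xi M\,\psi\big(M(u-p)\big).
$$

We call $\{|u-p|\le1/M\}$ the *kink*, $p$ its *center*, and $\xi$ the *amplitude*. On the kink $0\le\Psi''\le M$, and elsewhere $|\Psi''|=O(b^3)$. Also $|\Psi'|=O(b^2)$. The term $A+Bu$ will prevent a single query from locating the kink.

Each $f_i$ is the sum of $\eta_0t^2/2$ and $K+1$ *levels*.

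- Level $0$ is $c_0\eta\xi t$, with amplitude $\xi$ uniform in $[-1,1]$.
- For $1\le k\le K$, partition the line into cells of length $R_k$ with a uniformly random shift. On a cell with left endpoint $t_0$, level $k$ equals $\eta R_k^2\Psi((t-t_0)/R_k)$, with a new copy of $\Psi$. Its kinks have half-width $r_k$.

All choices are independent across examples, levels and cells. A suitable $\eta_0=O(b^3\eta)$ makes $f_i$ convex, even if some levels are omitted or some amplitudes are set to zero. Moreover $f_i''\lesssim\eta M\le\Lambda^{c-\nu/2}$, so $f_i$ is $\delta$-smooth for large $\Lambda$.

Let $v_k$ minimize (2) with levels $0,\dots,k$ only, so that $v_K=v^*$. Let $\bar v_k$ minimize the same function with the level-$k$ amplitudes set to zero. Write $z_i^k=a_i^\top v_k$ and $\bar z_i^k=a_i^\top\bar v_k$. Define

$$
J_{i0}=\mathbb R,\qquad J_{ik}=[z_i^{k-1}-2r_k,\ z_i^{k-1}+2r_k]\quad(1\le k\le K+1).
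$$

For $1\le k\le K$, let $I_{ik}$ be the level-$k$ cell of $f_i$ that contains $z_i^{k-1}$.

**Convention.** In probabilities and expectations, a free index $i$ is uniform on $S$ and independent of everything else.

### A.2 How the minimizer moves

Let $k\ge1$ and condition on the earlier levels. The level-$k$ slopes at the points $z_j^{k-1}$ are independent and $\lesssim\eta R_k$ in absolute value. They have mean zero, because the shifts are uniform and $\int_0^1\Psi'=0$. By (3), $\mathrm E\|v_k-v_{k-1}\|^2\lesssim\gamma\eta^2R_k^2$. The same bound holds for $\bar v_k-v_{k-1}$.

Sum these increments and apply (3), (6) and Chebyshev's inequality. For $1\le k\le l\le K$, this gives

$$
\Pr\big[|z_i^l-z_i^{k-1}|>r_k/4\big]+\Pr\big[|\bar z_i^l-z_i^{k-1}|>r_k/4\big]\lesssim\frac{\eta^2}M . \tag{7}
$$

The uniform shifts have a second consequence. An interval of length $O(r_k)$ determined by the earlier levels contains a level-$k$ center of a given $f_j$ with conditional probability $O(1/M)$.

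Fix a level $k\in\{0,\dots,K\}$ until the end of Section A.3. For $k\ge1$, call example $j$

- *stable* if $|\bar z_j^k-z_j^{k-1}|\le r_k/4$;
- *active* if the center in $I_{jk}$ is within $r_k/4$ of $z_j^{k-1}$.

For $k=0$, all examples are stable and active.

Let $\xi_j$ be the amplitude of the level-$k$ cell containing $\bar z_j^k$, or the single amplitude if $k=0$. The term carrying this amplitude has a slope at $\bar z_j^k$ proportional to $\xi_j$. For stable $j$, write that slope as $\theta_j\xi_j$. For unstable $j$, set $\theta_j=0$.

The $\theta_j$ do not depend on the level-$k$ amplitudes. They satisfy $|\theta_j|=O(\eta R_k)$, and $\theta_j=c_0\eta R_k$ whenever $j$ is active and stable.

**Lemma 2.** *Let $\Delta_i=\sum_j\Pi_{ij}\theta_j\xi_j$. Then $\mathrm E\,(z_i^k-\bar z_i^k+\Delta_i)^2\lesssim\eta\,\zeta_k^2$.*

*Proof.* Let $\mathcal F$ be generated by all the variables except the level-$k$ amplitudes. At $\bar v_k$, the objective with levels $0,\dots,k$ has gradient $\sum_j\theta_j\xi_ja_j+g$, where $g$ collects the unstable examples. Given $\mathcal F$, the terms of $g$ are independent and centered. Hence (5) and (7) give $\mathrm E\|g\|^2\lesssim n\eta^2\zeta_k^2$.

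Subtracting the linear function $g^\top v$ from the objective moves its minimizer by at most $\|g\|$. Up to a constant, the resulting function is

$$
\tfrac12\|v-u\|^2+\sum_j\mathcal D_j(v),\qquad u=\bar v_k-\sum_j\theta_j\xi_ja_j .
$$

Here $\mathcal D_j(v)\ge0$ is the excess, at $a_j^\top v$, of the truncated $f_j$ over its tangent at $\bar z_j^k$. Comparing the minimum with the value at $u$ shows that the minimizer is within squared distance $2\sum_j\mathcal D_j(u)$ of $u$. Since $a_i^\top u=\bar z_i^k-\Delta_i$, by (3) it remains to prove

$$
\mathrm E\,\mathcal D_i(u)\lesssim\eta\zeta_k^2 . \tag{8}
$$

Let $V_i=\sum_j\Pi_{ij}^2\theta_j^2$. Then $\mathrm E[\Delta_i^2\mid\mathcal F,i]\le V_i$ and $\mathrm E[\Delta_i^4\mid\mathcal F,i]\le3V_i^2$. For $k=0$, we have $\mathcal D_i(u)=\eta_0\Delta_i^2/2$ and $V_i\lesssim\zeta_0^2$, which proves (8).

Let $k\ge1$. If $\theta_j\ne0$, then a level-$k$ center of $f_j$ lies within $2r_k$ of $z_j^{k-1}$. Given the earlier levels, these last events are independent and have probability $O(1/M)$. Let $Z_i$ be the sum of $\Pi_{ij}^2$ over the $j$ for which they occur.

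By (5), $Z_i$ has conditional mean $\lesssim1/(M\Lambda)$ and conditional variance $\lesssim1/(M\Lambda^3)$, and always $Z_i\le b/\Lambda$. Also $V_i=O(M\Lambda\zeta_k^2Z_i)$. Therefore $V_i\lesssim M\zeta_k^2$ always. By Chebyshev's inequality, $V_i\lesssim\zeta_k^2$ outside an event of probability $\lesssim M/\Lambda\le M^{-2}$.

Let $\mathcal N_i$ be the event that, for some $1\le l\le k$, a level-$l$ center of $f_i$ lies within $2r_l$ of $\bar z_i^k$. It does not depend on the level-$k$ amplitudes. It requires that a center lie within $3r_l$ of $z_i^{l-1}$, or that $|\bar z_i^k-z_i^{l-1}|>r_l$. So $\Pr[\mathcal N_i]\lesssim1/M$, by (7) and the observation following it. Combining these estimates,

$$
\mathrm EV_i\lesssim\zeta_k^2,\qquad\mathrm E[V_i\mathbf 1_{\mathcal N_i}]\lesssim\zeta_k^2/M,\qquad\mathrm EV_i^2\lesssim\zeta_k^4 .
$$

If $\mathcal N_i$ fails and $|\Delta_i|\le r_k$, the segment from $\bar z_i^k$ to $\bar z_i^k-\Delta_i$ meets no kink of levels $1,\dots,k$. The curvature on that segment is then $\lesssim\eta$. In all cases it is $\lesssim\eta M$. Thus

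$$
\mathcal D_i(u)\lesssim\eta\,\Delta_i^2\left(1+M\mathbf 1_{\mathcal N_i}+M\Delta_i^2/r_k^2\right).
$$

Taking expectations and using $M\zeta_k^2\le r_k^2$ proves (8). ∎

### A.3 A level cannot be skipped for free

Consider an $\epsilon$-accurate algorithm with finite expected cost. Its random seed is included in all conditioning below. After it outputs $\hat v$, append one *virtual* query $(j,a_j^\top\hat v)$ for each $j$, in order. Let $T_j$ be the time of the first query to $j$ in $J_{jk}$, or $\infty$ if there is none.

For $k\ge1$, call $j$ *central* if $z_j^{k-1}$ has relative position in $[3/b,1-3/b]$ within $I_{jk}$.

Consider the first query to $j$ in $I_{jk}$, at relative position $u$. In terms of the parameters of that cell, put $(A',B')=(A,B)$ if $u<p$, and $(A',B')=(A-p,B+1)$ otherwise. Call this query *typical* if

$$
|u-p|>1/M\quad\text{and}\quad(A',B')\in[-b+1,b-1]^2 .
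$$

Near a typical query, $\Psi(t)=\chi(t)(A'+B't)$. The position $u$ does not depend on the parameters of the cell. Hence

$$
\Pr[\,i\text{ is not central, or has an atypical first query in }I_{ik}\,]=O(1/b). \tag{9}
$$

Call $j$ *fresh at time $t$* if it is central and, before time $t$,

- it has received no query in $J_{jk}$, and
- in $I_{jk}$ it has received either no query or exactly one, which was typical.

For $k=0$, fresh means not yet queried. In both cases, an example that is fresh at some time is fresh at all earlier times.

**Lemma 3.** *With probability $1-o(1)$, the following holds: if $T_i<\infty$ and $i$ is fresh at time $T_i$, then the query made at time $T_i$ lies outside $J_{i,k+1}$.*

*Proof.* **Step 1: fresh examples have enough influence on $i$.** For $T_i<\infty$, let $W_i$ be the sum of $\Pi_{ij}^2$ over the $j$ that are fresh at time $T_i$. Let $\mathcal B$ be the set of $i$ such that $T_i<\infty$, $i$ is fresh at $T_i$, and $W_i<1/(b^3\Lambda)$.

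If $i,j\in\mathcal B$ and $T_j\ge T_i$, then $j$ is fresh at $T_i$. Therefore

$$
\sum_{i,j\in\mathcal B}\Pi_{ij}^2\le\frac{2|\mathcal B|}{b^3\Lambda}.
$$

Let $\Sigma_{\mathcal B}=\sum_{i\in\mathcal B}a_ia_i^\top$, and let $\Sigma_{\rm all}$ be the same sum over all $n$ examples. By (3), $\|\Sigma_{\rm all}\|_F^2\le\gamma$. The Cauchy–Schwarz inequality and (5) give

$$
\sum_{i,j\in\mathcal B}\Pi_{ij}^2=\|\Sigma_{\mathcal B}\|_F^2\ge\frac{\langle\Sigma_{\mathcal B},\Sigma_{\rm all}\rangle^2}\gamma=\frac{(\sum_{i\in\mathcal B}s_i)^2}\gamma\ge\frac{|\mathcal B|^2}{b^2\Lambda n}.
$$

So $|\mathcal B|\le2n/b=o(n)$, whatever the order of the queries.

**Step 2: enough fresh examples are active.** Let $k\ge1$. Imagine an observer who initially knows everything except the parameters of the cells $I_{jk}$. When a typical first query hits such a cell, the observer learns that it was typical and learns $(A',B')$. On any other query in the cell, the observer learns all four parameters.

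This information determines every oracle answer, and also which examples are fresh. Each disclosure concerns a single cell, so the cells remain conditionally independent.

Suppose a fresh example has had a typical query at $u$. For every admissible $p$ with $|p-u|>1/M$, the density of $(A',B')$ on $[-b+1,b-1]^2$ is the same constant. Hence $p$ is conditionally uniform on its original range with $[u-1/M,u+1/M]$ removed. If there has been no query in the cell, nothing is removed.

The values of $p$ that make the example active form an interval of length $1/(2M)$. That interval lies in the original range because the example is central. It avoids the removed part because the query was outside $J_{jk}$.

Thus, given the observer's information just before $T_i$, the fresh examples are active independently, each with probability at least $1/(2M)$. The sum of $\Pi_{ij}^2$ over fresh active $j$ has mean at least $W_i/(2M)$. Its variance is at most $(b/\Lambda)^2$ times its mean. If $W_i\ge1/(b^3\Lambda)$, the sum is therefore at least $1/(4b^3M\Lambda)$, except with probability $\lesssim M/\Lambda$.

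By (5) and (7),

$$
\mathrm E\sum_{j\text{ unstable}}\Pi_{ij}^2\lesssim\frac{\eta^2}{M\Lambda}.
$$

So the unstable examples contribute at most $1/(8b^3M\Lambda)$, with probability $1-o(1)$. Together with Step 1, this shows the following. Outside an event of probability $o(1)$, if $T_i<\infty$ and $i$ is fresh at $T_i$, then

$$
V_i^*:=\sum_{j\text{ active},\ T_j\ge T_i}\Pi_{ij}^2\theta_j^2\ \ge\ \frac{c_0^2\zeta_k^2}{8b^3}. \tag{10}
$$

For $k=0$, this follows directly from Step 1.

**Step 3: the next prediction cannot be guessed.** Use a second observer, who initially knows everything except the amplitudes in the cells $I_{jk}$ of the active examples. For $k=0$, the unknowns are the level-$0$ amplitudes. The amplitude of $j$ is disclosed at time $T_j$.

The term carrying that amplitude is supported in $J_{jk}$, so earlier answers do not depend on it. Just before $T_i$, this observer therefore knows $\bar z_i^k$, all the $\theta_j$, the value $V_i^*$, and the query point $t_i$. The undisclosed amplitudes are still independent and uniform.

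It follows that $\Delta_i$ has a log-concave conditional law with variance $V_i^*/3$. A log-concave density on the line with variance $V$ is at most $V^{-1/2}$ [17, Lemma 5.5]. Hence

$$
\Pr\Big[T_i<\infty,\ \text{(10) holds},\ |t_i-\bar z_i^k+\Delta_i|\le3\eta^{1/3}\zeta_k\Big]\lesssim\eta^{1/3}.
$$

By Lemma 2, $|z_i^k-\bar z_i^k+\Delta_i|\le\eta^{1/3}\zeta_k$ with probability $1-o(1)$. Outside these exceptional events,

$$
|t_i-z_i^k|>2\eta^{1/3}\zeta_k\ge2r_{k+1}. \qquad∎
$$

### A.4 Counting the queries

The slopes $f_j'(0)$ are independent, centered and $\lesssim1$ in absolute value. By (3), $\mathrm E\,\mathcal E(0)\lesssim\gamma$. Accuracy then gives $\mathrm E(a_i^\top\hat v-z_i^K)^2\lesssim\epsilon/\Lambda$. On the other hand,

$$
r_{K+1}^2=\eta^{4(K+1)}\Lambda^{-1}(M/\Lambda)^K .
$$

By the choice of $\nu$, this exceeds $\epsilon/\Lambda$ by a fixed positive power of $\Lambda$. Since $K$ is fixed, all of the following hold together with probability $1-o(1)$.

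1. The virtual query to $i$ lies in $J_{i,K+1}$.
2. The intervals are nested, $J_{i0}\supset\dots\supset J_{i,K+1}$, and $I_{ik}\subset J_{i,k-1}$ for $1\le k\le K$. This follows from (6) and (7).
3. The event in (9) occurs at no level.
4. The conclusion of Lemma 3 holds at every level.

Let $N_k$ count the queries to $i$ in $J_{ik}\setminus J_{i,k+1}$. By items 1 and 2, none of these queries is virtual, and $T_i$ is finite at every level. Lemma 3 at level $0$ gives $N_0\ge1$.

Now let $k\ge1$. If $i$ is fresh at its time $T_i$ for level $k$, Lemma 3 gives $N_k\ge1$. Otherwise, by item 3, it has already received two queries in $I_{ik}\setminus J_{ik}$, and so $N_{k-1}\ge2$. Consequently,

$$
\sum_{k=0}^KN_k\ge\min\{N_0,1\}+\sum_{k=1}^K\Big(\min\{N_k,1\}+(N_{k-1}-1)_+\Big)\ge K+1 .
$$

Summing over $S$ gives $Q(\epsilon)\ge(K+1-o(1))n$. ∎

## Appendix B: Proof of Theorem 3

### B.1 Upper bound

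Put $\kappa_i=\delta\tau_i$, and define

$$
p_i=1+\left\lfloor\tfrac12\log_4\max\{1,1/\kappa_i\}\right\rfloor,\qquad\omega_i=4^{p_i-1}.
$$

Start from $v_0=0$. In stage $s=0,1,\dots$, refresh $\tilde g_i$ at $v_s$ if $p_i$ divides $s$. Then obtain $v_{s+1}$ from $v_s$ by Lemma 1, with $h=3$ and $P=144$.

A stored value that is $j$ stages old has $1/\omega_i\le4^{-j}$. Hence

$$
\mathrm E\,\mathcal E(v_{s+1})\le\frac14\,\mathrm E\,\mathcal E(v_s)+\frac18\sum_{j=0}^s4^{-j}\,\mathrm E\,\mathcal E(v_{s-j}).
$$

Induction gives $\mathrm E\,\mathcal E(v_s)\le2^{-s}\mathcal E(0)$.

Over $J=\lceil\log_2(1/\epsilon)\rceil$ stages, example $i$ receives at most $1+J/p_i+144J\max\{\kappa_i,\sqrt{\kappa_i}\}$ expected queries. Both $1/p_i$ and $\max\{\kappa_i,\sqrt{\kappa_i}\}$ are $O(1/\log(1+1/\kappa_i))$. This proves the upper bound.

### B.2 Lower bound

If all $f_i=0$, an accurate algorithm outputs $0$ almost surely. If it does not query $i$ in that run, it also outputs $0$ when $f_i$ is changed to $f_i(t)=t$. So it omits $i$ with probability at most $\epsilon$, and $Q(\epsilon)\ge n/2$. This settles the case $E<500$.

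**The random losses.** For $E\ge500$, put

$$
\eta=\frac{\bar\delta}{2E},\qquad\theta_i=\frac{\eta\tau_i}{600},\qquad K_i=\left\lfloor\frac E{4\log(1/\theta_i)}\right\rfloor,\qquad r_{ik}=\sqrt{K_i}\,\theta_i^k .
$$

Let $f_i$ be $\bar\delta t^2/4$ plus levels $k=1,\dots,K_i$. Level $k$ uses cells of length $r_{ik}$ with a uniformly random shift. On a cell with left endpoint $t_0$, it equals

$$
\eta\,\xi\,r_{ik}^2\,\psi\!\left(\frac{t-t_0}{r_{ik}}\right),\qquad\text{where now }\psi(u)=\frac{\sin^2(\pi u)}{2\pi^2}.
$$

The amplitudes $\xi$ are uniform in $[-1,1]$, and all choices are independent. Since $|\psi''|\le1$ and $K_i\le E$, the function $f_i$ and all its truncations are convex and $\bar\delta$-smooth.

**The output is usually close.** We have $|f_i'(0)|\le\sqrt{K_i}$, so $\mathcal E(0)\le\frac12\sum_iK_i$ by (3). For $K_i\ge1$, let $\pi_i$ be the probability that $|a_i^\top(\hat v-v^*)|>r_{iK_i}/100$. Since $r_{iK_i}^2\ge K_i\sqrt\epsilon$, accuracy, (3) and Chebyshev's inequality give

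$$
\sum_iK_i\pi_i\le10^4\sqrt\epsilon\sum_iK_i\le\frac1{10}\sum_iK_i . \tag{11}
$$

**Reduction to one example.** Fix $i$ with $K_i\ge1$. Condition on the seed and on all other losses, and drop the subscript $i$ from $\tau$, $K$ and $r_k$. Let $G_{-i}$ be (2) without its $i$-th loss. It is $1$-strongly convex and $2$-smooth. Define

$$
m(z)=\min\{G_{-i}(v):a_i^\top v=z\}.
$$

Its conjugate is $m^*(s)=G_{-i}^*(sa_i)$. Hence $m$ is $(1/\tau)$-strongly convex and $(2/\tau)$-smooth.

Let $z_k$ minimize the sum of $m$ and the truncation of $f_i$ after level $k$. Then $z_K=a_i^\top v^*$. The derivative of each such sum has slopes in $[1/\tau,3/\tau]$. In particular,

$$
|z_k-z_{k-1}|\le\tau\eta r_k\le r_k/1000 . \tag{12}
$$

Let $I_k$ be the level-$k$ cell containing $z_{k-1}$. With probability $1/2$, the relative position of $z_{k-1}$ in $I_k$ lies in $[\frac18,\frac38]\cup[\frac58,\frac78]$. Call level $k$ *regular* in that case.

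For a regular level, $|\psi'|\ge1/10$ at the relative position of $z_k$. Viewing $z_k$ as a function of the amplitude of $I_k$, the upper bound on the slopes gives

$$
|z_k(\xi)-z_k(\xi')|\ge\frac{\tau\eta r_k}{30}\,|\xi-\xi'| .
$$

Treat $a_i^\top\hat v$ as a final virtual query. Let $t_k$ be the first query to $i$ in $I_k$. Neither its existence nor its value depends on the amplitude of $I_k$. So the probability that level $k$ is regular, $t_k$ exists and $|t_k-z_k|\le2r_{k+1}$ is at most $60\theta_i/(\tau\eta)=1/10$.

By (12), $t_k$ exists whenever level $k$ is regular and $|a_i^\top\hat v-z_K|\le r_K/100$. Hence, with probability at least $2/5-\pi_i$, the query $t_k$ exists and $|t_k-z_k|>2r_{k+1}$.

**Counting.** By (12), every later cell $I_l$, $l>k$, lies within $2r_{k+1}$ of $z_k$. The queries just obtained for different levels are therefore distinct, and at most one of them is virtual. Example $i$ thus receives at least $K_i(2/5-\pi_i)-1$ expected queries.

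Summing over $i$ and using (11) gives $Q(\epsilon)\ge\frac3{10}\sum_iK_i-n$. Together with $Q(\epsilon)\ge n/2$, this yields $Q(\epsilon)=\Omega(\sum_i(1+K_i))$. Since $1/\theta_i=1200E/(\bar\delta\tau_i)$, the lower bound follows. ∎
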